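\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\feas}{\mathcal F}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{On the Convergence of AdaBound: Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{savarese} gave two theorems on the optimizer AdaBound: it can remain suboptimal for arbitrarily many steps on a fixed stochastic convex problem, and it has $O(\sqrt T)$ regret when its momentum decays and its bound functions approach each other quickly enough. The first proof relies on the non-convergence theorem for Adam, and the second on part of the original analysis of AdaBound.

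We give short, self-contained proofs of both. The first theorem follows from a pathwise inequality that is linear in the iterate and survives projection. The second follows from one application of Jensen's inequality and a telescoping sum. This also improves the constants, and avoids a monotonicity condition on the momentum schedule that the earlier proof uses but does not list as a hypothesis.
\end{abstract}

\section{Introduction}

Adaptive gradient methods minimize a function over a convex set $\feas \subseteq \R^d$ through updates
\begin{equation}
x_{t+1} = \Pi_t \left( x_t - \eta_t \odot m_t \right),
\end{equation}
where $m_t$ is a moving average of gradients, $\eta_t$ holds one learning rate per coordinate, and $\Pi_t$ projects onto $\feas$. Adam \citep{adam} takes $\eta_t = \alpha/\sqrt{t v_t}$, with $v_t$ a moving average of squared gradients. \citet{reddi} showed that this choice can fail on convex problems, because a rare large gradient is scaled down and then forgotten.

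AdaBound \citep{luo} confines $\sqrt t\, \eta_t$ between two bound functions with a common limit. \citet{savarese} showed that the regret bound originally claimed for it is false, by means of a slow convergence theorem (Theorem 2 there), and supplied a replacement (Theorem 3 there). These are the two main results of that report, and we reprove both in full.

The existing proof of slow convergence reduces AdaBound to Adam and then appeals to Theorem 3 of \citet{reddi}. The work lies in that theorem, whose proof estimates the expectation of $m_t/\sqrt{v_t}$, a ratio of dependent random variables, by splitting it into several terms. The sign of the expected step still leaves the projection to be handled (Remark~\ref{rmk:proj}). More recently, \citet{heilman} treated projected Adam with i.i.d.\ losses by analyzing stationary versions of the moments and transferring their drift to the actual process. Their result allows all moment parameters and uses gradients of size at most $3$, but its conclusion is asymptotic, whereas here a bound is needed at every step.

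The existing proof of the regret bound follows the scheme of \citet{adam}, \citet{reddi} and \citet{luo}: expand a squared distance, solve for the gradient term, apply Young's inequality to the momentum term, and estimate three sums. Solving for the gradient puts time-dependent weights on the sum that should telescope, a difficulty pointed out by \citet{phuong}. \citet{savarese} handles the weights by taking the momentum schedule to be non-increasing. \citet{alacaoglu} use a different three-term decomposition, for constant or non-increasing schedules, and obtain $O(\sqrt T)$ regret for AMSGrad even with constant momentum.

In Section~\ref{sec:slow} we prove slow convergence without estimating the expectation of any ratio. The example, the observation that a large gradient causes only a bounded step, and the union bound over a logarithmic window come from \citet{reddi}; the bound functions come from \citet{savarese}. The simplification is to control both moments by one scalar, and to replace the projected update by a linear lower bound. In Section~\ref{sec:regret} we prove the regret bound by writing the update as a convex combination. No weights then appear on the telescoping sum, and the argument of \citet{zinkevich} for online gradient descent finishes the proof.

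\section{Notation}

Operations on vectors are coordinate-wise, $\odot$ is the coordinate-wise product, $\norm{\cdot}$ is the Euclidean norm, and $x_{t,i}$ is coordinate $i$ of $x_t$. The set $\feas$ is compact and convex, and the losses $f_t$ are convex. The regret is $R_T = \sum_{t=1}^T (f_t(x_t) - f_t(x^*))$, where $x^*$ minimizes $\sum_{t=1}^T f_t$ over $\feas$. In a stochastic problem the $f_t$ are i.i.d.\ and the objective is $f = \E f_t$.

We write $\norm{y}_t^2 = \sum_i \eta_{t,i}^{-1} y_i^2$, and $\Pi_t$ is the projection onto $\feas$ in this norm. As for any projection onto a closed convex set in an inner product norm, $\norm{\Pi_t(y) - x}_t \leq \norm{y - x}_t$ for $x \in \feas$.

\section{Arbitrarily Slow Convergence}
\label{sec:slow}

\begin{algorithm}[ht]
\caption{\textsc{AdaBound} \citep{luo}}
\label{alg:adabound}
\textbf{Input:} $x_1 \in \feas$, $\alpha > 0$, parameters $\beta_{1t}, \beta_2 \in [0,1)$, bound functions $0 < \eta_l \leq \eta_u$
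\begin{algorithmic}[1]
\State $m_0 = v_0 = 0$
\For{$t = 1, 2, \dots$}
\State $g_t = \nabla f_t(x_t)$
\State $m_t = \beta_{1t} m_{t-1} + (1-\beta_{1t}) g_t$ and $v_t = \beta_2 v_{t-1} + (1-\beta_2) g_t^2$
\State $\hat\eta_t = \max\left(\min\left(\alpha/\sqrt{v_t}, \eta_u(t)\right), \eta_l(t)\right)$ and $\eta_t = \hat\eta_t/\sqrt t$ \Comment{$\alpha/0 = \infty$}
\State $x_{t+1} = \Pi_t(x_t - \eta_t \odot m_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:adabound} recalls the method. Up to a common factor, its usual bound functions are
\begin{equation}
\label{eq:standard}
\eta_l(t) = 1 - \frac{1}{\gamma t + 1}, \qquad \eta_u(t) = 1 + \frac{1}{\gamma t}, \qquad \gamma > 0.
\end{equation}
Call a pair of bound functions \emph{admissible} if $\eta_l$ is positive and non-decreasing, $\eta_u$ is non-increasing, and the two have the same limit.

\begin{thm}[Theorem 2 and Claim 1 of \citealp{savarese}]
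\label{thm:slow}
Fix $\alpha > 0$ and constant parameters $\beta_{1t} = \beta_1$ and $\beta_2$ in $[0,1)$ with $\beta_1 < \sqrt{\beta_2}$. There is a stochastic convex problem on $\feas = [-1,1]$ such that, for every $K \geq 1$, some admissible pair of bound functions makes \textsc{AdaBound}, started at any $x_1 \in [0,1]$, satisfy
\begin{equation}
\E f(x_t) - \min_{\feas} f \geq 1 \qquad \text{for all } t \leq K.
\end{equation}
The pair can be chosen with values in a compact subinterval of $(0,\infty)$ that does not depend on $K$. Alternatively, it can be chosen of the form \eqref{eq:standard}.
\end{thm}

\begin{proof}
Set
\begin{equation}
A = \frac{\alpha}{\sqrt{1-\beta_2}}, \qquad \varepsilon = \frac{1-\beta_1}{2}, \qquad c = \min\left(1, \frac{\alpha\varepsilon}{4}\right).
\end{equation}
For a constant $C > \max(1,\alpha)$ to be fixed below, let $f_t(x) = g_t x$, where the $g_t$ are independent, equal to $C$ with probability $2/(C+1)$, and equal to $-1$ otherwise. Then $f(x) = x$, so we must show that $\E x_t \geq 0$ for $t \leq K$.

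Take $\eta_l \equiv \alpha/C$, with $\eta_u(t) = A$ for $t \leq K$ and $\eta_u(t) = \alpha/C$ afterwards. Alternatively, take \eqref{eq:standard} with $\gamma \leq \frac1K \min\left(\frac{\alpha}{C-\alpha}, \frac1A\right)$. Both pairs are admissible, and both have $\eta_l(t) \leq \alpha/C$ and $\eta_u(t) \geq A$ for $t \leq K$. Since $1-\beta_2 \leq v_t \leq C^2$, no clipping occurs at these steps, and
\begin{equation}
\label{eq:update}
x_{t+1} \geq \min\left(1,\; x_t + \frac{u_t}{\sqrt t}\right), \qquad \text{where } u_t = -\frac{\alpha m_t}{\sqrt{v_t}}.
\end{equation}

Let $z_t$ record what remains of the latest large gradient: $z_0 = 0$, and $z_t = C$ if $g_t = C$, while $z_t = \sqrt{\beta_2}\, z_{t-1}$ if $g_t = -1$. Then
\begin{equation}
\label{eq:moments}
m_t \leq z_t, \qquad (1-\beta_2) z_t^2 \leq v_t \leq 1 + z_t^2 .
\end{equation}
These are immediate if $t = 0$ or $g_t = C$. If $g_t = -1$, they follow by induction from
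\begin{equation}
\label{eq:quiet}
m_t = \beta_1 m_{t-1} - 2\varepsilon \leq z_t - 2\varepsilon, \qquad v_t = \beta_2 v_{t-1} + 1 - \beta_2,
\end{equation}
where we used $\beta_1 < \sqrt{\beta_2}$.

By \eqref{eq:moments}, we always have $u_t \geq -A$. If $z_t \leq \varepsilon$, then $g_t = -1$, so $m_t \leq -\varepsilon$ by \eqref{eq:quiet} and $\sqrt{v_t} \leq 2$ by \eqref{eq:moments}, which gives $u_t \geq 2c$. Writing $b_t$ for the indicator of $z_t > \varepsilon$, we thus have $u_t \geq 2c - (A+2c) b_t$. Hence, for $t \leq K$,
\begin{equation}
\label{eq:linear}
x_{t+1} \geq x_t + \frac{c(1-x_t) - (A+2c)\, b_t}{\sqrt t}.
\end{equation}
Indeed, the right side is at most both terms of the minimum in \eqref{eq:update}: the first because $c/\sqrt t \leq 1$ and $x_t \leq 1$, and the second because $1 - x_t \leq 2$.

Finally, $b_t = 1$ requires $g_{t-k} = C$ for some $k \geq 0$ with $C\beta_2^{k/2} > \varepsilon$. As $0 < \beta_2 < 1$, a union bound gives
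\begin{equation}
\E b_t \leq \frac{2}{C+1} \left\lceil \frac{2\log(C/\varepsilon)}{\log(1/\beta_2)} \right\rceil .
\end{equation}
The right side tends to $0$ as $C \to \infty$. Fix $C$, depending only on $\alpha, \beta_1, \beta_2$, so that it is at most $c/(A+2c)$. Taking expectations in \eqref{eq:linear} yields $\E x_{t+1} \geq (1 - c/\sqrt t)\, \E x_t$, and $\E x_t \geq 0$ follows by induction from $x_1 \geq 0$.
\end{proof}

The condition $x_1 \geq 0$ is also that of the original proof; on this problem it is just the conclusion at $t = 1$.

\begin{rmk}
\label{rmk:proj}
The original proof passes through the inequality $\E x_{t+1} \geq \E x_t$, which can fail for projected iterates: if $x_1 = 1$, then $x_2 \leq 1$, with strict inequality when $g_1 = C$. The factor $1 - x_t$ in \eqref{eq:linear} accounts for the boundary.
\end{rmk}

Because the problem and the range of the bound functions do not depend on $K$, we recover the consequence drawn by \citet{savarese}, with the same deduction. For $d = 1$, $\beta_1 = 0 < \beta_2$ and any admissible pair, Theorem 4 of \citet{luo} asserts that
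\begin{equation}
\label{eq:false}
R_T \leq \frac{D_\infty^2 \sqrt T}{2 \hat\eta_T} + (2\sqrt T - 1)\, \eta_u(1)\, G_2^2,
\end{equation}
where $D_\infty$ bounds the diameter of $\feas$ and $G_2$ bounds the gradients.

\begin{cor}
The bound \eqref{eq:false} is false in general.
\end{cor}

\begin{proof}
Use the problem above and the first pair of bound functions, so that $D_\infty = 2$, $G_2 = C$, $\hat\eta_K \geq \alpha/C$ and $\eta_u(1) = A$. Then \eqref{eq:false} would give $R_K \leq 2\sqrt K (C/\alpha + AC^2)$ for every realization. Since $g_t$ has mean $1$ and is independent of $x_t$, comparison with the point $-1$ gives $\E R_K \geq \sum_{t=1}^K (\E x_t + 1) \geq K$. These bounds are incompatible for large $K$.
\end{proof}

\section{The Regret Guarantee}
\label{sec:regret}

We turn to the positive result. Below, \eqref{eq:original} is the bound of \citet{savarese}, and \eqref{eq:sharp} is the sharper form that our proof produces. No relation between $\beta_1$ and $\beta_2$ is needed.

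\begin{thm}[Theorem 3 of \citealp{savarese}, sharpened]
\label{thm:regret}
Suppose that $\norm{x-y}_\infty \leq D_\infty$ for $x, y \in \feas$, and that for $1 \leq t \leq T$
\begin{equation}
\norm{g_t} \leq G_2, \qquad \beta_{1t} \leq \beta_1 < 1, \qquad \eta_u(t) \leq R_\infty, \qquad \frac{t}{\eta_l(t)} - \frac{t-1}{\eta_u(t-1)} \leq M,
\end{equation}
where the last fraction is read as $0$ for $t = 1$. Then \textsc{AdaBound} satisfies
\begin{align}
R_T &\leq \frac{D_\infty^2}{2} \Bigg[ 2dM(\sqrt T - 1) + \sum_{i=1}^d \bigg[ \eta_{1,i}^{-1} + \sum_{t=1}^T \frac{\beta_{1t}\, \eta_{t,i}^{-1}}{1-\beta_{1t}} \bigg] \Bigg] + (2\sqrt T - 1) \frac{R_\infty G_2^2}{2} \label{eq:sharp} \\
&\leq \frac{D_\infty^2}{2(1-\beta_1)} \Bigg[ 2dM(\sqrt T - 1) + \sum_{i=1}^d \bigg[ \eta_{1,i}^{-1} + \sum_{t=1}^T \beta_{1t}\, \eta_{t,i}^{-1} \bigg] \Bigg] + (2\sqrt T - 1) \frac{R_\infty G_2^2}{1-\beta_1}. \label{eq:original}
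\end{align}
\end{thm}

\begin{proof}
Let $e_t = x_t - x^*$. Each $m_t$ is a convex combination of $0, g_1, \dots, g_t$, so $\norm{m_t} \leq G_2$. Abbreviating $\beta = \beta_{1t}$, we have
\begin{equation}
\label{eq:step}
\begin{split}
\norm{e_{t+1}}_t^2 &\leq \norm{e_t - \eta_t \odot m_t}_t^2
= \norm{(1-\beta)\Big(\frac{e_t}{1-\beta} - \eta_t \odot g_t\Big) + \beta\,(-\eta_t \odot m_{t-1})}_t^2 \\
&\leq (1-\beta) \norm{\frac{e_t}{1-\beta} - \eta_t \odot g_t}_t^2 + \beta \norm{\eta_t \odot m_{t-1}}_t^2 \\
&\leq \frac{\norm{e_t}_t^2}{1-\beta} - 2\langle g_t, e_t \rangle + \frac{R_\infty G_2^2}{\sqrt t}.
\end{split}
\end{equation}
The first inequality is the projection property and the second is convexity of $\norm{\cdot}_t^2$. For the third, expand the square and apply $\norm{\eta_t \odot y}_t^2 = \sum_i \eta_{t,i} y_i^2 \leq R_\infty \norm{y}^2/\sqrt t$ to $y = g_t$ and $y = m_{t-1}$.

Convexity of the losses gives $R_T \leq \sum_t \langle g_t, e_t \rangle$. Summing \eqref{eq:step}, discarding $-\norm{e_{T+1}}_T^2$ and setting $\eta_{0,i}^{-1} = 0$, we obtain
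\begin{equation}
\label{eq:sum}
2R_T \leq \sum_{i=1}^d \sum_{t=1}^T \left( \eta_{t,i}^{-1} - \eta_{t-1,i}^{-1} + \frac{\beta_{1t}\, \eta_{t,i}^{-1}}{1-\beta_{1t}} \right) e_{t,i}^2 + \sum_{t=1}^T \frac{R_\infty G_2^2}{\sqrt t}.
\end{equation}
For $t \geq 2$, the clipping and $\sqrt{t-1} \geq (t-1)/\sqrt t$ give, as in \citet{savarese},
\begin{equation}
\eta_{t,i}^{-1} - \eta_{t-1,i}^{-1} \leq \frac{\sqrt t}{\eta_l(t)} - \frac{\sqrt{t-1}}{\eta_u(t-1)} \leq \frac{M}{\sqrt t}.
\end{equation}
Insert this in \eqref{eq:sum}. All coefficients are now non-negative, because $M \geq 1/\eta_l(1) > 0$, so we may replace $e_{t,i}^2$ by $D_\infty^2$. The estimate $\sum_{t=2}^T t^{-1/2} \leq 2(\sqrt T - 1)$ then yields \eqref{eq:sharp}, and \eqref{eq:original} follows term by term.
\end{proof}

For the usual bound functions we get the following rate. It implies Corollary 2 of \citet{savarese}, whose bound is $5\sqrt T (1+\gamma^{-1})(dD_\infty^2 + G_2^2)/(1-\beta_1)$.

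\begin{cor}
\label{cor:rate}
With $D_\infty$ and $G_2$ as above, $\beta_{1t} = \beta_1/t$, and the bound functions \eqref{eq:standard},
\begin{equation}
R_T \leq \sqrt T \left(1 + \gamma^{-1}\right) \left( \frac{2dD_\infty^2}{1-\beta_1} + G_2^2 \right).
\end{equation}
\end{cor}

\begin{proof}
Let $\Gamma = 1 + \gamma^{-1}$. We have $t/\eta_l(t) = t + \gamma^{-1}$ and $s/\eta_u(s) = s - s/(\gamma s + 1) \geq s - \gamma^{-1}$, so we may take $M = 1 + 2\gamma^{-1} \leq 2\Gamma$. We may also take $R_\infty = \Gamma$, and $\eta_{t,i}^{-1} \leq \Gamma\sqrt t$. The outer bracket in \eqref{eq:sharp} is therefore at most
\begin{equation}
d\Gamma \left( 4(\sqrt T - 1) + 1 + \frac{2\beta_1 \sqrt T}{1-\beta_1} \right) \leq \frac{4d\Gamma\sqrt T}{1-\beta_1},
\end{equation}
and the last term of \eqref{eq:sharp} is at most $\Gamma G_2^2 \sqrt T$.
\end{proof}

\begin{rmk}
The only property of the learning rates used in this section is $\eta_l(t) \leq \sqrt t\, \eta_{t,i} \leq \eta_u(t)$. Both results therefore cover AMSBound \citep{luo}, which replaces $v_t$ by its running maximum before clipping.
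\end{rmk}

\section{Discussion}

Each theorem reduces to a one-step inequality. For slow convergence it is \eqref{eq:linear}. On a bounded interval, a constant push to the right dominates a linear pull towards the right endpoint, and that pull is unaffected by projection. The only probabilistic estimate left is a union bound, so the non-convergence theorem for Adam is no longer needed as an input.

For the regret bound it is \eqref{eq:step}. Placing all of $e_t$ in the gradient part of the convex combination makes the coefficients of $\langle g_t, e_t \rangle$ and $\norm{e_{t+1}}_t^2$ independent of $\beta_{1t}$. Momentum then enters through a single non-negative term, which is why the schedule need not be monotone.

\end{document}
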